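\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\1}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bias}{Bias}

\title{Sharp Limits to Bias Reduction for Kernel Estimators of Integrated Volatility Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integrated volatility functional $\int_0^Tg(c_s)ds$ is commonly estimated by evaluating $g$ at local averages of squared returns. Figueroa-L\'opez, Pang and Wu computed the bias of this plug-in estimator for general kernels and argued that it can be reduced significantly by replacing the uniform kernel. We determine how large the reduction can be. Prices are continuous, the volatility matrix is an It\^o semimartingale with bounded coefficients, and the averages may use arbitrary deterministic weights. We take the worst case over test functions with Hessian bounded by one, and over models in which a quarticity moment and the mean quadratic variation of the volatility are at most $Q$ and $R$. In units of $\sqrt{QR\Delta_n}$, the asymptotic minimax bias of the uncorrected estimator is exactly $\pi/8$ for nonnegative weights and $(\pi+4)/32$ for signed weights. The uniform kernel gives $1/\sqrt6$. Thus nonnegative weights gain less than $4\%$, and no weights halve the bias. The two-sided exponential kernel is $6\%$ worse than the uniform one. The constant for signed weights is due to volatility jumps, and is zero without them. When volatility may jump, $g$ is $C^4$ and the weights are bounded in $\ell^1$, we also show that the usual correction of the noise bias can do without undersmoothing only if $g$ is a polynomial of degree at most three. For such $g$, one signed kernel gives an efficient estimator for all windows $n^{1/3}\ll k_n\ll n^{2/3}$.
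\end{abstract}

\section{Introduction}

This paper studies the bias of estimators of $V(g):=\int_0^Tg(c_s)ds$, where $g$ is smooth and $c=\sigma\sigma^*$ is the spot volatility matrix of a $d$-dimensional process
\begin{equation}\label{X}
dX_t=\mu_tdt+\sigma_tdW_t,
\end{equation}
observed at the times $t_j=j\Delta_n$, with $\Delta_n=T/n$. Integrated variance, quarticity and integrated log-volatility are the standard examples. The basic method estimates the volatility path by weighted averages of squared returns and substitutes the result into $g$:
\begin{equation}\label{plug}
\widehat V_n(g)=\sum_iv_i\,g(\hat c_i),\qquad \hat c_i=\sum_{j=1}^nw_{ij}Y_j,\qquad Y_j=\frac{\Delta_j^nX\,(\Delta_j^nX)^*}{\Delta_n}.
\end{equation}
One estimated path then serves for every $g$.

Take $d=1$ for the moment, and let the weights come from a kernel $K$ with a window of $k_n\sim\theta/\sqrt{\Delta_n}$ observations. Write $F(u)=\int_{-\infty}^uK$. The limit of $\Delta_n^{-1/2}(\widehat V_n(g)-V(g))$ is a mixed Gaussian variable plus four biases:
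\begin{enumerate}
\item an edge effect $A^1$, which is easily removed;
\item a noise term $A^2=\theta^{-1}\|K\|^2\int_0^Tg''(c_s)c_s^2ds$, where $\|K\|^2=\int K^2$;
\item a term $A^3=-\frac\theta2D(K)\int_0^Tg''(c_s)\tilde c_sds$, where $\tilde c$ is the volatility of volatility and $D(K)=\int F(1-F)$;
\item a term $A^4$ caused by the jumps of $c$.
\end{enumerate}
Jacod and Rosenbaum \cite{JR15} obtained all four for the uniform kernel. In \cite{JR13} they had removed the bias by undersmoothing, that is, by taking $k_n\ll\sqrt n$ and subtracting an estimate of the noise term. Li, Liu and Xiu \cite{LLX} removed it by a jackknife. The resulting estimators attain the efficiency bound of \cite{CDG,RSW}.

Kernel estimators of spot volatility were studied in \cite{Kr}, and the two-sided exponential kernel is known to be optimal for that problem \cite{FL,FW}. This led Figueroa-L\'opez, Pang and Wu \cite{FPW} to use general kernels in \eqref{plug}. They derived $A^1,A^2,A^3$ for continuous $c$ and constructed corrected estimators. They also observed that $\|K\|^2$ is four times smaller for the exponential kernel than for the uniform kernel on $[0,1]$, and concluded that general kernels can reduce the bias significantly. However, stretching a kernel lowers $\|K\|^2$ and raises $D(K)$, so the two must be considered together. To our knowledge, no lower bound on the attainable bias has been given.

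We find the smallest worst-case bias over all deterministic weights in \eqref{plug}. The weights may vary with $i$ and $n$ in any way, and need not come from a kernel. In the normalization of Theorem \ref{minimax}, the exact values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
&continuous volatility&volatility with jumps\\
\hline
uniform kernel, best bandwidth&$1/\sqrt6\approx0.408$&$1/\sqrt6\approx0.408$\\
all nonnegative weights&$\pi/8\approx0.393$&$\pi/8\approx0.393$\\
all signed weights&$0$&$(\pi+4)/32\approx0.223$\\
\hline
\end{tabular}
\end{center}
The last entry is the main result. Its source is a volatility that switches between two levels, together with a function $g$ that has a well at each level. A linear average turns a switch into a gradual transition. A slow transition spends time where $g$ is large, while a fast one makes $\hat c$ noisy inside the wells. Both errors are positive, so negative weights cannot play one against the other. The bound is approached by kernels with a cosine cap, exponential tails and a wide, shallow negative part.

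We then ask for which individual functions $g$ the choice of weights can remove the bias when volatility jumps. Under mild conditions on the weights, cubic polynomials are the only ones for which undersmoothing can be avoided (Theorem \ref{cubic}). The two test cases of \cite{FPW}, the quarticity and the logarithm, lie on opposite sides of this line. The upper bounds rest on an expansion (Theorem \ref{expansion}) that, for continuous prices, extends the limit theorem of \cite{FPW} to volatility jumps, nonsmooth kernels and all windows $n^{1/3}\ll k_n\ll n^{2/3}$.

Several ideas are borrowed. The balance between the two errors is the phase-transition inequality of Modica and Mortola \cite{MM}. The break points $1/4$ and $3/4$ of the extremal test function are the nodes in Markov's theorem on best $L^1$ approximation \cite[Chapter 3]{DL}. Whether one curve estimator can serve many functionals is the plug-in question of Bickel and Ritov \cite{BR}, and signed kernels were used to reduce plug-in bias in \cite{NHR}. Our lower bounds concern estimators of the form \eqref{plug} and, in Theorem \ref{cubic}, corrections that are applied to each $\hat c_i$ separately. They do not cover nonlinear smoothers, the jackknife (which uses negative $v_i$), or the corrections in \cite{JR15,FPW} that are built from increments of $\hat c$.

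Section \ref{main} gives the setting and the results, and Section \ref{compare} compares common kernels. The proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
\begin{itemize}
\item $\Sy$ is the space of symmetric $d\times d$ matrices with the Frobenius norm $|\cdot|$, and $\mathcal M_d^+$ is the nonnegative definite cone.
\item $\mathcal C^m$ is the set of $C^m$ functions on $\Sy$ whose derivatives of orders $0,\dots,m$ grow at most polynomially. The first two differentials are $g'(x)[y]$ and $g''(x)[y,y]$.
\item For a bilinear form $\Gamma$ on $\Sy$, $\Gamma[dA,dB]$ means $\sum\Gamma_{pq,uv}\,d[A^{pq},B^{uv}]$. Also $[c]_T=\sum_{p,q}[c^{pq},c^{pq}]_T$.
\item $\|\cdot\|_m$ is the norm of $L^m(\mathbb P)$, and $a_n\ll a_n'$ means $a_n/a_n'\to0$.
\end{itemize}

\section{The Setting, Estimators, and Main Results}\label{main}

Let $W$ be a Brownian motion of any finite dimension, and let $\mathfrak p$ be a Poisson random measure with compensator $\mathfrak q=dt\otimes\mathfrak n(dz)$, on a common filtered space. A \emph{model} is a process $X$ satisfying the following assumption.

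\begin{assumption}\label{A1}
$X$ follows \eqref{X}, and $c=\sigma\sigma^*$ satisfies
\[
c_t=c_0+\int_0^t\tilde\mu_sds+\widetilde M_t+\int_0^t\!\!\int\tilde\delta(s,z)(\mathfrak p-\mathfrak q)(ds,dz),\qquad \widetilde M_t=\int_0^t\tilde\sigma_sdW_s.
\]
The processes $\mu,\sigma,\tilde\mu,\tilde\sigma$ are progressively measurable and bounded. The function $\tilde\delta$ is predictable and bounded, and $\int|\tilde\delta(s,z)|^2\mathfrak n(dz)$ is bounded.
\end{assumption}

Any form of leverage is allowed. With $\zeta\sim N(0,x)$, set
\[
h(x)=\E\,g''(x)[\zeta\zeta^*-x,\zeta\zeta^*-x],\qquad q(x)=\E|\zeta\zeta^*-x|^2=(\tr x)^2+\tr(x^2).
\]
In coordinates $h(x)=\sum\partial^2_{pq,uv}g(x)(x^{pu}x^{qv}+x^{pv}x^{qu})$, and this formula defines $h$ on all of $\Sy$. For $d=1$ we have $h(x)=2x^2g''(x)$ and $q(x)=2x^2$.

A \emph{scheme} $\mathbf w$ specifies, for each $n$, a finite index set and deterministic numbers $v_i,w_{ij}$ such that
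\[
v_i\ge0,\qquad\sum_iv_i=T,\qquad\sum_{j=1}^nw_{ij}=1.
\]
The two equalities say that constants are reproduced. The scheme is \emph{nonnegative} if all $w_{ij}\ge0$. Put $\nu_i=\sum_jw_{ij}^2$ and $\bar\nu_n=\sum_iv_i\nu_i$. Besides \eqref{plug}, we consider the estimator with the noise correction of \cite{JR13} and \cite[Theorem 2.3]{FPW}:
\begin{equation}\label{corr}
\overline V_n(g)=\widehat V_n(g)-\frac12\sum_iv_i\nu_i\,h(\hat c_i).
\end{equation}

\begin{assumption}\label{A2}
The kernel $K:\R\to\R$ is measurable, $\int K=1$, and $|K(u)|\le C(1+|u|)^{-p}$ for some $p>5/2$.
\end{assumption}

This is the tail condition of \cite{FPW}, without their smoothness conditions. Given a window $k_n\ge1$, let $b_n=k_n\Delta_n$ and $\kappa_m=\int_{(m-1/2)/k_n}^{(m+1/2)/k_n}K$ for $m\in\mathbb Z$. Extend the data by reflection, so that $Y_{1-j}=Y_j=Y_{j+2n}$. The \emph{kernel scheme} is
\[
\hat c_i=\sum_{m\in\mathbb Z}\kappa_mY_{i+m},\qquad v_i=\Delta_n,\qquad i=1,\dots,n.
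\]
It satisfies $k_n\bar\nu_n/T\to\|K\|^2$ when $1\ll k_n\ll n$. With $F$ and $D(K)$ as in the introduction, define
\begin{align*}
B^1&=\big(g(c_T)-g(c_0)\big)\int uK(u)du,\qquad\quad B^3=-\frac{D(K)}2\int_0^Tg''(c_s)[d\widetilde M_s,d\widetilde M_s],\\
B^4&=\sum_{s\le T}\int_\R\phi_s(F(u))du,\qquad \phi_s(z)=g\big(zc_{s-}+(1-z)c_s\big)-zg(c_{s-})-(1-z)g(c_s).
\end{align*}

\begin{theorem}\label{expansion}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, $g\in\mathcal C^3$, and $n^{1/3}\ll k_n\ll n^{2/3}$. Then the kernel scheme satisfies
\begin{equation}\label{exp}
\widehat V_n(g)-V(g)=\sqrt{\Delta_n}\,Z_n+\frac{\bar\nu_n}{2T}V(h)+b_n(B^1+B^3+B^4)+o_{L^1}(\sqrt{\Delta_n}).
\end{equation}
The same holds for $\overline V_n(g)$ without the term in $V(h)$. The variables $Z_n$ are centered and do not depend on $K$ or $k_n$. They converge stably to a variable $Z$ which, conditionally on the original $\sigma$-field, is centered Gaussian with the efficient variance $2\int_0^T\tr\{(\nabla g(c_s)c_s)^2\}ds$.
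\end{theorem}

\begin{remark}
For $k_n\sim\theta/\sqrt{\Delta_n}$, the limiting biases are $A^2=\|K\|^2V(h)/(2\theta)$ and $A^l=\theta B^l$ for $l=1,3,4$. The terms $A^2$ and $A^3$ are those of \cite[Theorem 2.1]{FPW}, where the coefficient of $A^3$ is written in another form that equals $-D(K)$. For the uniform kernel, $A^4$ is the term found in \cite{JR15}. Because of the reflection, $A^1$ vanishes for centered kernels. Shifting a kernel does not change the other three terms.
\end{remark}

We turn to the optimal weights. Let $\mathcal G$ consist of the $g\in\mathcal C^3$ with $|g''(x)[y,y]|\le|y|^2$ for all $x,y\in\Sy$. Let $\mathcal P=\mathcal P(Q,R)$ be the class of models with
\[
\E\int_0^Tq(c_s)ds\le Q,\qquad\E[c]_T\le R,
\]
and let $\mathcal P^c$ be the subclass in which $c$ is continuous. For either class $\mathcal Q$, put
\[
\Bias(\mathbf w,\mathcal Q)=\sup_{X\in\mathcal Q}\ \sup_{g\in\mathcal G}\ \limsup_{n\to\infty}\frac{\big|\E[\widehat V_n(g)-V(g)]\big|}{\sqrt{\Delta_n}}.
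\]
Three kernels will appear:
\begin{gather*}
K_{\cos}(u)=\tfrac12\cos u\;\1_{\{|u|\le\pi/2\}},\qquad
K_0(u)=\tfrac12(1+\gamma-\gamma|u|)e^{-|u|}\quad\text{with }\gamma=\sqrt{15}-3,\\
K_*(u)=\frac{\cos u}{2\sqrt2}\,\1_{\{|u|\le\pi/4\}}+\frac14e^{\pi/4-|u|}\,\1_{\{|u|>\pi/4\}}.
\end{gather*}

\begin{theorem}\label{minimax}
Let $d\ge1$ and $Q,R>0$.
\begin{itemize}
\item[a)] Over all schemes,
\[
\inf_{\mathbf w}\Bias(\mathbf w,\mathcal P)=\frac{\pi+4}{32}\sqrt{QR}.
\]
The infimum is approached, as $a\to\infty$, with $k_n=\sqrt{Q/(R\Delta_n)}$ and the kernels
\begin{equation}\label{Ka}
K^{(a)}=\Big(1+\frac\alpha a\Big)K_*-\frac{\alpha}{2a^2}\1_{[-a,a]},\qquad\alpha=1+\frac\pi4.
\end{equation}
\item[b)] Over all nonnegative schemes,
\[
\min_{\mathbf w\ge0}\Bias(\mathbf w,\mathcal P)=\min_{\mathbf w\ge0}\Bias(\mathbf w,\mathcal P^c)=\frac\pi8\sqrt{QR}.
\]
Both minima are attained by $K_{\cos}$ with $k_n=\sqrt{Q/(R\Delta_n)}$.
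\item[c)] The kernel $K_0$ with $n^{1/2}\ll k_n\ll n^{2/3}$ has $\Bias(\mathbf w,\mathcal P^c)=0$.
\end{itemize}
\end{theorem}

The lower bound in a) already holds in a model of the following kind. Let $\xi$ be a $\{0,1\}$-valued process, independent of $W$, which starts from a fair coin toss and flips at the times of an independent Poisson process of rate $\lambda$. A \emph{two-state model} has $\mu=0$ and $c_t=(1-\xi_t)x_0+\xi_tx_1$, with $x_0,x_1\in\mathcal M_d^+$. It satisfies Assumption \ref{A1}.

\begin{remark}
For kernel schemes, the obstruction in a) is present on each path. Take the two-state model and the test function of Section \ref{lowa}, with $k_n\sim\theta/\sqrt{\Delta_n}$. Then $Z_n=A^1=A^3=0$, and inequality \eqref{MMineq} gives, for every $K$ and $\theta$,
\[
A^2+A^4\ge\Big([c]_T\int_0^Tq(c_s)ds\Big)^{1/2}\int_0^1\sqrt{2\Psi(z)}\,dz.
\]
The last integral can be made arbitrarily close to $(\pi+4)/32$. This pathwise bound therefore survives any data-driven choice among finitely many pairs $(K,\theta)$.
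\end{remark}

For nonnegative kernels and continuous volatility, the comparison does not even need a worst case.

\begin{corollary}\label{cor}
Let $K\ge0$ satisfy Assumption \ref{A2}, let $k_n\sim\theta/\sqrt{\Delta_n}$, and put $\varrho(K)=\sqrt{6\|K\|^2D(K)}$.
\begin{itemize}
\item[a)] In every model and for every $g\in\mathcal C^3$, the pair $(A^2,A^3)$ equals $\varrho(K)$ times the pair produced by the uniform kernel on an interval of length one with $\theta_0=\theta\sqrt{6D(K)}/\|K\|$. Moreover $\varrho(K)\ge\pi\sqrt6/8>0.96$.
\item[b)] If $K$ is centered, its worst-case bias over either $\mathcal P$ or $\mathcal P^c$ is $\frac12\{\|K\|^2Q/\theta+\theta D(K)R\}$. The minimum over $\theta$ is $\varrho(K)\sqrt{QR/6}$.
\end{itemize}
\end{corollary}

The last theorem concerns a single test function. Call a scheme \emph{bounded} if $\sup_{n,i}\sum_j|w_{ij}|<\infty$, and \emph{regular} if also $\max_i\nu_i\to0$. Kernel schemes with $1\ll k_n\ll n$ are regular. Say that an estimator is \emph{unbiased to first order} in a model if the expectation of its error is $o(\sqrt{\Delta_n})$.

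\begin{theorem}\label{cubic}
\begin{itemize}
\item[a)] Suppose that $g$ is a polynomial of degree at most three, or that $g\in\mathcal C^3$ and $c$ is continuous. With the kernel $K_0$ and $n^{1/3}\ll k_n\ll n^{2/3}$, the estimator $\overline V_n(g)$ is unbiased to first order, and $\Delta_n^{-1/2}(\overline V_n(g)-V(g))$ converges stably to $Z$. The same is true of $\widehat V_n(g)$ if $n^{1/2}\ll k_n\ll n^{2/3}$.
\item[b)] Suppose that $g\in\mathcal C^4$ does not agree on $\mathcal M_d^+$ with a polynomial of degree at most three. If a bounded scheme makes $\overline V_n(g)$ unbiased to first order in every two-state model, then $\bar\nu_n/\sqrt{\Delta_n}\to\infty$. This remains true if $h$ in \eqref{corr} is replaced by any deterministic functions $h_{n,i}$ with a common polynomial bound.
\item[c)] Suppose that $g\in\mathcal C^4$, and that a regular scheme makes the uncorrected estimator $\widehat V_n(g)$ unbiased to first order in every model. Then, on $\mathcal M_d^+$, either $g$ agrees with a polynomial of degree at most three or $h=0$. Conversely, such a scheme exists if $g$ is such a polynomial, or if $h=0$ on $\mathcal M_d^+$.
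\end{itemize}
\end{theorem}

\begin{remark}
For a kernel scheme, the conclusion of b) reads $k_n^2\Delta_n\to0$. This is the undersmoothing condition of \cite{JR13} and \cite[Theorem 2.3]{FPW}. By a), a good kernel makes it unnecessary when volatility is continuous. By b), no kernel does so when volatility can jump, unless $g$ is cubic. Under constant volatility $x$, the mean squared error of $\hat c_i$ is $q(x)\nu_i$, so b) also forces the spot estimator to miss its optimal rate $n^{-1/4}$. For $d=1$, $h=0$ only for affine $g$. Hence suitable weights remove the bias of the quarticity estimator, but no regular scheme does so for a smooth $g$ that agrees with the logarithm on some interval.
\end{remark}

\section{Comparison of Kernels}\label{compare}

The table evaluates Corollary \ref{cor} for common kernels. All entries come from exact integration.
\begin{center}
\begin{tabular}{llccc}
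\hline
Kernel&$K(u)$&$\|K\|^2$&$D(K)$&$\varrho(K)$\\
\hline
cosine&$K_{\cos}(u)$&$\pi/8$&$\pi/8$&$0.9619$\\
Epanechnikov&$\frac34(1-u^2)_+$&$3/5$&$9/35$&$0.9621$\\
Gaussian&$(2\pi)^{-1/2}e^{-u^2/2}$&$1/(2\sqrt\pi)$&$1/\sqrt\pi$&$0.9772$\\
uniform&$\1_{[-1/2,1/2]}(u)$&$1$&$1/6$&$1$\\
two-sided exponential&$\frac12e^{-|u|}$&$1/4$&$3/4$&$1.0607$\\
one-sided exponential&$e^{-u}\1_{\{u>0\}}$&$1/2$&$1/2$&$1.2247$\\
\hline
\end{tabular}
\end{center}
Whatever bandwidth is used with the two-sided exponential kernel, a uniform kernel with a matched bandwidth multiplies both $A^2$ and $A^3$ by $\sqrt{8/9}$, on every path and for every $g$. So the advantage of the exponential kernel for spot estimation does not carry over to the first-order bias of \eqref{plug}. This does not contradict the simulations of the corrected estimators in \cite{FPW}, whose first-order bias is zero.

A larger gain requires negative weights. The coefficient $D(K)$ is positive for $K\ge0$, as noted in \cite[Remark 2.2]{FPW}, but not for all signed kernels, and $D(K_0)=0$. When volatility can jump, Theorem \ref{minimax} shows that the worst-case bias can be brought down to $\sqrt6(\pi+4)/32\approx0.547$ times that of the uniform kernel, and no further.

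\appendix
\section{Proofs of the Main Results}

We drop the index $n$ from $\Delta_n,k_n,b_n$, and write $\Delta_jA=A_{t_j}-A_{t_{j-1}}$ and $\bar c_j=\Delta^{-1}\int_{t_{j-1}}^{t_j}c_sds$. Constants $C$ do not depend on $n$, $i$ or $s$. A row of weights is identified with the step function $w_i(s)=w_{ij}$ for $s\in(t_{j-1},t_j]$. We set
\[
F_i(s)=\frac1\Delta\int_0^sw_i(r)dr,\qquad\bar F_i=1-F_i.
\]
Then $F_i(0)=0$, $F_i(T)=1$, $\int_0^T(F_i')^2=\nu_i/\Delta$, and $\sum_jw_{ij}\bar c_j=\int_0^Tc\,dF_i$.

\subsection{Proof of Theorem \ref{expansion}}

The idea is to view each $\hat c_i$ as the terminal value of a semimartingale. All integrands are then adapted, although the kernel is two-sided. We use Lemmas \ref{weights} and \ref{average} of Appendix \ref{tech}. Put $\br u=1+|u|$ and $\epsilon_n=\sqrt b+k^{-1/2}$. The condition on $k$ gives
\begin{equation}\label{small}
b\,\epsilon_n+\epsilon_n/k=o(\sqrt\Delta).
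\end{equation}

\paragraph{Step 1: the noise.} Let $M=\int\sigma dW$, $\bar\mu_j=\Delta^{-1}\int_{t_{j-1}}^{t_j}\mu_sds$ and $\bar\mu_0=0$. Define
\begin{equation}\label{UN}
U_s=\frac{M_s-M_{t_{j-1}}}\Delta+\bar\mu_{j-1}\quad(t_{j-1}<s\le t_j),\qquad N_t=\int_0^t(U_sdM_s^*+dM_sU_s^*).
\end{equation}
Then $\|U_s\|_m\le C_m\Delta^{-1/2}$ for all $m$. By It\^o's formula, $Y_j=\bar c_j+\Delta_jN+r_j$, where
\[
r_j=(\bar\mu_j-\bar\mu_{j-1})\Delta_jM^*+\Delta_jM(\bar\mu_j-\bar\mu_{j-1})^*+\Delta\bar\mu_j\bar\mu_j^*.
\]
We have $\|r_j\|_m\le C_m\sqrt\Delta$. Time translation is continuous in $L^2(\mathbb P\otimes ds)$, so $\Delta\sum_j\E|\bar\mu_j-\bar\mu_{j-1}|^2\to0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rj}
\Delta\sum_j\E|r_j|=o(\sqrt\Delta).
\end{equation}
Burkholder's inequality and Lemma \ref{weights}(a) give $\|\hat c_i-\int c\,dF_i\|_m\le C_mk^{-1/2}$ for all $m$, and $\int c\,dF_i$ is bounded. Thus $\hat c_i$ has bounded moments, and it leaves a fixed ball with probability smaller than any power of $\Delta$. The other terms of \eqref{exp} involve $g$ only on a fixed ball. In proving \eqref{exp} we may therefore assume that $g$ has compact support.

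\paragraph{Step 2: an interpolating process.} Let
\[
H^i_t=c_0+\int_0^t\bar F_i\,dc+\int_0^tw_i\,dN,\qquad e^i_t=H^i_t-c_t=-\int_0^tF_i\,dc+\int_0^tw_i\,dN.
\]
Integration by parts gives $\hat c_i=H_T^i+\sum_jw_{ij}r_j$. Since $\sum_i|w_{ij}|\le C$, \eqref{rj} allows us to replace $\hat c_i$ by $H^i_T$ in $\widehat V_n(g)$. By Assumption \ref{A1},
\[
\|e_s^i\|_2\le C\Big(\int_0^sF_i^2\Big)^{1/2}+C\int_0^s|F_i|+C\Big(\frac1\Delta\int_0^sw_i^2\Big)^{1/2}.
\]
Write $u=(s-t_i)/b$, and note that $b\br u\le C$. By Lemma \ref{weights}(a), $\|e^i_s\|_2$ is at most $C\epsilon_n\br u^{3/2-p}$ for $u\le0$, and at most $C\epsilon_n\br u^{1/2}$ for $u>0$. In both cases $|\bar F_i(s)|\,\|e_s^i\|_2\le C\epsilon_n\br u^{3/2-p}$. As $p>5/2$, we obtain, uniformly in $s$,
\begin{equation}\label{esum}
\Delta\sum_i|\bar F_i(s)|\,\|e_s^i\|_2\le Cb\,\epsilon_n,\qquad\sum_i|w_i(s)|\,\|e_s^i\|_2\le C\epsilon_n.
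\end{equation}

\paragraph{Step 3: It\^o's formula.} We have $\int g(c)dF_i=g(c_0)+\int\bar F_i\,d(g(c))$. Let $J_s=c_s-c_{s-}$ and $\rho(x,y)=g(x+y)-g(x)-g'(x)[y]$. Applying It\^o's formula to $g(H^i)$ and to $g(c)$ yields
\[
\Delta\sum_i\Big(g(H_T^i)-\int_0^Tg(c)\,dF_i\Big)=T_1+\dots+T_6,
\]
where all integrals are over $[0,T]$ and
\begin{align*}
T_1&=\Delta\sum_i\int w_i\,g'(H^i_-)[dN],&
T_2&=\Delta\sum_i\int\bar F_i\,\big(g'(H^i_-)-g'(c_-)\big)[dc],\\
T_3&=\frac\Delta2\sum_i\int w_i^2\,g''(H^i)[dN,dN],&
T_4&=\Delta\sum_i\int w_i\bar F_i\,g''(H^i)[dN,d\widetilde M],
\end{align*}
\begin{align*}
T_5&=\frac\Delta2\sum_i\int\big(\bar F_i^2g''(H^i)-\bar F_ig''(c)\big)[d\widetilde M,d\widetilde M],\\
T_6&=\Delta\sum_i\sum_{s\le T}\big\{\rho(H^i_{s-},\bar F_i(s)J_s)-\bar F_i(s)\rho(c_{s-},J_s)\big\}.
\end{align*}

\emph{The term $T_1$.} Put $Z_n=\sqrt\Delta\int g'(c_-)[dN]$ and $G=\sum_iw_ig'(H^i)-g'(c)$. The process $G$ is bounded, and $\int\|G_s\|_2ds\le C(\epsilon_n+b)$ by \eqref{esum} and Lemma \ref{weights}(b). Hence
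\[
\E(T_1-\sqrt\Delta Z_n)^2\le C\Delta^2\int\|U_s\|_4^2\|G_s\|_4^2ds\le C\Delta\int\|G_s\|_2ds=o(\Delta).
\]

\emph{The term $T_2$.} By \eqref{esum}, its summed integrand has $L^2$ norm at most $Cb\epsilon_n$. So $\|T_2\|_2\le Cb\epsilon_n$.

\emph{The term $T_3$.} Replacing $H^i$ by $c$ costs $C\epsilon_n/k$ in $L^1$, by \eqref{esum}, the bound $|w_i|\le C/k$ and the Cauchy--Schwarz inequality. Replacing $\sum_iw_i^2$ by $\bar\nu_n/T$ costs $C\Delta$, by Lemma \ref{weights}(b). Lemma \ref{average}(b) then gives $T_3=\bar\nu_nV(h)/(2T)+o_{L^1}(\sqrt\Delta)$.

\emph{The term $T_4$.} Replacing $H^i$ by $c$ costs $C\sqrt\Delta\,\epsilon_n$. What remains has the form $\Delta\int a_n(s)\psi_s\cdot U_sds$, with $\psi$ bounded and progressive, and with $a_n=\sum_iw_i\bar F_i$ deterministic and bounded. It is $o_{L^1}(\sqrt\Delta)$ by Lemma \ref{average}(a).

\emph{The terms $T_5$ and $T_6$.} We have $|\rho(x,y)-\rho(x',y)|\le C|x-x'||y|^2$. By \eqref{esum} and the compensation formula, replacing $H^i$ by $c$ in these two terms costs $Cb\epsilon_n$. This leaves
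\[
\frac12\int\Delta\sum_i(F_i^2-F_i)\,g''(c)[d\widetilde M,d\widetilde M]+\sum_{s\le T}\Delta\sum_i\phi_s(F_i(s)).
\]
The function $\phi_s$ vanishes at $0$ and $1$, and its Lipschitz constant on a bounded interval is at most $C|J_s|^2$. By Lemma \ref{weights}(c) and compensation, the display equals $b(B^3+B^4)+O_{L^1}(b^{3/2}+\Delta)$.

\paragraph{Step 4: the edges.} Extend $c$ to $\R$ by reflection at $0$ and $T$. Then
\[
\Delta\sum_i\int_0^Tg(c)\,dF_i-V(g)=\sum_m\kappa_m\int_0^{m\Delta}\big(g(c_{T+s})-g(c_s)\big)ds.
\]
The integrand differs from $g(c_T)-g(c_0)$ by at most $C|s|^{1/2}$ in $L^1$. Also $\sum_m|\kappa_m||m\Delta|^{3/2}\le Cb^{3/2}$ and $\sum_m\kappa_mm\Delta=b\int uK(u)du+O(\Delta)$. So the display is $bB^1+O_{L^1}(b^{3/2}+\Delta)$. In view of \eqref{small}, this proves \eqref{exp}.

\paragraph{Step 5: the correction and the limit.} From
\[
\hat c_i-c_{t_i}=\int(\1_{\{s>t_i\}}-F_i)\,dc+\int w_i\,dN+\sum_jw_{ij}r_j
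\]
we get $\|\hat c_i-c_{t_i}\|_2\le C\epsilon_n$. As $h'$ grows polynomially, $\E|h(\hat c_i)-h(c_{t_i})|\le C\epsilon_n$. By Lemma \ref{weights}(b), the correction in \eqref{corr} is $\bar\nu_nV(h)/(2T)+O_{L^1}(\epsilon_n/k+\Delta)$. This proves the claim about $\overline V_n(g)$.

Finally, $Z_n$ is the terminal value of a square-integrable integral with respect to $W$. Such martingales converge stably to a conditionally centered Gaussian martingale if their brackets converge in probability to an absolutely continuous limit and their brackets with $W$ tend to zero \cite[Theorem IX.7.3]{JS}. The first condition is Lemma \ref{average}(b) with $\Gamma=g'\otimes g'$, and the second is Lemma \ref{average}(a). \qed

\subsection{Proof of the upper bounds in Theorem \ref{minimax}}\label{upper}

Let
\[
\Lambda(K)=2\sup\Big\{\Big|\int_\R\phi(F(u))du\Big|:\ \phi\in C^2(\R),\ \phi(0)=\phi(1)=0,\ |\phi''|\le1\Big\}.
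\]
Taking $\phi(z)=z(1-z)/2$ shows that $|D(K)|\le\Lambda(K)$. If $K\ge0$, then $\Lambda(K)=D(K)$, because $|\phi(z)|\le z(1-z)/2$ on $[0,1]$. For $g\in\mathcal G$ we have $|h|\le q$ on $\mathcal M_d^+$ and $|\phi_s''|\le|J_s|^2$. By Theorem \ref{expansion}, a centered kernel with $k\sim\theta/\sqrt\Delta$ satisfies
\begin{equation}\label{ub}
\Bias(\mathbf w,\mathcal P)\le\frac12\Big(\frac{\|K\|^2Q}\theta+\theta\Lambda(K)R\Big).
\end{equation}

For $K_{\cos}$ we have $\|K\|^2=D(K)=\pi/8$, which gives the upper bound in b).

The kernel $K_0$ is symmetric, and $1-F(u)=\frac12(1-\gamma u)e^{-u}$ for $u>0$. Hence $D(K_0)=(6-6\gamma-\gamma^2)/8=0$, and c) follows from \eqref{exp}.

For a), we introduce the double well
\[
\Psi_*(z)=\begin{cases}z^2/2,&z\le1/4,\\ 1/16-(z-1/2)^2/2,&1/4\le z\le3/4,\\ (1-z)^2/2,&z\ge3/4.\end{cases}
\]
It is $C^1$, with $\Psi_*''=-1$ on $(1/4,3/4)$ and $\Psi_*''=1$ outside $[1/4,3/4]$. The distribution function $F_*$ of $K_*$ is $\frac14e^{u+\pi/4}$ for $u\le-\pi/4$, and $\frac12+\frac{\sin u}{2\sqrt2}$ for $|u|\le\pi/4$. It solves $F_*'=\sqrt{2\Psi_*(F_*)}$. Therefore
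\begin{equation}\label{const}
\int_0^1\sqrt{2\Psi_*}=2\int_\R\Psi_*(F_*)=\|K_*\|^2=\frac{\pi+4}{32}.
\end{equation}

The distribution function of $K^{(a)}$ is $F_*+E_a$, where $E_a=(\alpha/a)(F_*-P_a)$ and $P_a$ is the uniform distribution function on $[-a,a]$. We have
\[
\sup|E_a|+\int E_a^2=O(1/a),\qquad\int_0^\infty E_a=-\int_{-\infty}^0E_a=\frac\alpha4+O(1/a).
\]
Let $\phi$ be as in the definition of $\Lambda$. Then $|\phi'(F_*(u))-\phi'(\1_{\{u>0\}})|\le|F_*(u)-\1_{\{u>0\}}|$, which is integrable. Taylor's formula gives, uniformly in $\phi$,
\[
\int\phi(F_*+E_a)=\int\phi(F_*)+\frac\alpha4\big(\phi'(1)-\phi'(0)\big)+O(1/a).
\]
On $[0,1]$ we have $\phi(z)=-\int_0^1(z\wedge y-zy)\phi''(y)dy$. So the right side equals
\[
\int_0^1\phi''(y)\Big(\frac\alpha4-\mathcal U(y)\Big)dy+O(1/a),\qquad\mathcal U(y)=\int_\R\big(F_*\wedge y-F_*y\big)du.
\]
The function $\mathcal U$ is concave and symmetric about $1/2$. Moreover,
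\[
\mathcal U(1/4)=\frac34\int_{-\infty}^{-\pi/4}F_*+\frac14\int_{-\pi/4}^\infty(1-F_*)=\frac3{16}+\frac{\pi+1}{16}=\frac\alpha4.
\]
Thus $|\alpha/4-\mathcal U|=\Psi_*''\,(\alpha/4-\mathcal U)$ almost everywhere on $[0,1]$. Since $\int_0^1\Psi_*''=0$, we conclude that
\[
\limsup_{a\to\infty}\Lambda(K^{(a)})\le2\int_0^1\Big|\frac\alpha4-\mathcal U\Big|=-2\int_0^1\Psi_*''\,\mathcal U=2\int_\R\Psi_*(F_*)=\frac{\pi+4}{32}.
\]
Also $\|K^{(a)}\|\to\|K_*\|$. Now \eqref{ub} with $\theta=\sqrt{Q/R}$ gives the upper bound in a). \qed

\subsection{Proof of the lower bound in Theorem \ref{minimax} a)}\label{lowa}

We first smooth the double well. Let $\Psi(z)=\E\Psi_*(z+\vartheta)-\frac12\E\vartheta^2$, where $\vartheta$ has a smooth symmetric density supported in $[-1/20,1/20]$. Then $\Psi$ is smooth, $|\Psi''|\le1$, and $\Psi(1-z)=\Psi(z)$. Outside $(1/5,4/5)$ it equals $\frac12\dist(z,\{0,1\})^2$. On all of $\R$,
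\begin{equation}\label{psi}
C^{-1}\dist(z,\{0,1\})^2\le\Psi(z)\le\tfrac12\dist(z,\{0,1\})^2.
\end{equation}
As the support of $\vartheta$ shrinks, $\Psi\to\Psi_*$ uniformly.

Consider any single row $(w_j)_{j\le n}$ with $\sum_jw_j=1$, and omit its index $i$. For the flipping process $\xi$, put $S=\int_0^T\xi\,dF$. The next lemma makes no assumption on the sign, size or location of the weights.

\begin{lemma}\label{key}
Let $\eta\in(0,1/2)$ and $I_\eta=\int_\eta^{1-\eta}\sqrt\Psi$. There is $\epsilon_0>0$, depending only on $\eta,\lambda,T,\Psi$, such that for every $n$ and every row,
\[
\E\Psi(S)\ge\min\Big\{\epsilon_0,\ (1-\eta)\lambda I_\eta^2\,\frac\Delta\nu\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\tau_1,\tau_2,\dots$ be the flip times in $[0,T]$. Then
\begin{equation}\label{S}
S=\xi_T-\sum_l(\xi_{\tau_l}-\xi_{\tau_l-})F(\tau_l).
\end{equation}
If there is exactly one flip, $S$ is $F(\tau_1)$ or $1-F(\tau_1)$. Hence
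\begin{equation}\label{crude}
\E\Psi(S)\ge\lambda e^{-\lambda T}\mathcal J,\qquad\mathcal J=\int_0^T\Psi(F(s))ds.
\end{equation}
We need to remove the factor $e^{-\lambda T}$.

Let $\Psi^\circ$ be the $1$-periodic extension of $\Psi|_{[0,1]}$. It is even and $1$-Lipschitz, and $\Psi^\circ\le\Psi$ by \eqref{psi}. Let $A=\{s:\eta\le F(s)\le1-\eta\}$. On the event that exactly one flip $\tau$ falls in $A$, \eqref{S} gives
\[
\Psi(S)\ge\Psi^\circ(S)\ge\Psi(F(\tau))-\sum_{\tau_l\notin A}\dist(F(\tau_l),\mathbb Z).
\]
The flips inside and outside $A$ are independent, and $\Psi\ge0$. Therefore
\[
\E\Psi(S)\ge\lambda e^{-\lambda|A|}\int_A\Big(\Psi(F(s))-\lambda\int_0^T\dist(F(r),\mathbb Z)dr\Big)ds.
\]
By \eqref{psi}, $\Psi(F)\ge\eta^2/C$ on $A$, $|A|\le C\mathcal J/\eta^2$, and $\int_0^T\dist(F,\mathbb Z)\le C\sqrt{\mathcal J}$. If $\E\Psi(S)<\epsilon_0$ with $\epsilon_0$ small enough, then $\mathcal J$ is small by \eqref{crude}, and we obtain
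\[
\E\Psi(S)\ge(1-\eta)\lambda\int_A\Psi(F).
\]
Finally, $F$ goes from $0$ to $1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{MMineq}
\int_A\Psi(F)\cdot\int(F')^2\ge\Big(\int_A\sqrt{\Psi(F)}\,|F'|\Big)^2\ge I_\eta^2.
\end{equation}
Since $\int(F')^2=\nu/\Delta$, the lemma follows.
\end{proof}

It suffices to treat $d=1$. In higher dimension, take $c$ with only its $(1,1)$ entry nonzero, and let $g$ depend on that entry alone. Choose $x,\delta,\lambda>0$ with
\[
T\big(x^2+(x+\delta)^2\big)=Q,\qquad\lambda T\delta^2=R.
\]
The two-state model $c_t=x+\delta\xi_t$ belongs to $\mathcal P$. The function $g(y)=\delta^2\Psi((y-x)/\delta)$ belongs to $\mathcal G$, and $V(g)=0$. We claim that
\begin{equation}\label{row}
\liminf_{n\to\infty}\ \frac1{\sqrt\Delta}\inf_{w:\,\sum_jw_j=1}\E g\Big(\sum_jw_jY_j\Big)\ge\frac{\sqrt{QR}}T\int_0^1\sqrt{2\Psi}.
\end{equation}
Summing over rows with the weights $v_i$, letting $\Psi\to\Psi_*$ and using \eqref{const} then completes the proof.

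To prove \eqref{row}, we may restrict attention to a subsequence of $n$ and to rows for which $\E g(\hat c)=O(\sqrt\Delta)$. Write $(\hat c-x)/\delta=S+\varepsilon$. Given $\xi$,
\[
\varepsilon=\sum_ja_j(\chi_j^2-1),\qquad a_j=w_j\bar c_j/\delta,
\]
where the $\chi_j$ are independent standard normal variables.

We first show that $\nu$ is small. By \eqref{psi}, $\Psi(z)\ge C^{-1}(1-\cos2\pi z)$. Also
\[
\big|\E[e^{2\pi\mathrm i\varepsilon}\mid\xi]\big|=\prod_j(1+16\pi^2a_j^2)^{-1/4}\le(1+16\pi^2x^2\nu/\delta^2)^{-1/4}.
\]
Hence $\E\Psi(S+\varepsilon)\ge C^{-1}\min(\nu,1)$, and so $\nu=O(\sqrt\Delta)$.

Since $\Psi'''$ is bounded, Taylor's formula gives
\[
\E[g(\hat c)\mid\xi]=\delta^2\Psi(S)+\Psi''(S)\sum_jw_j^2\bar c_j^2+O(\nu^{3/2}),
\]
with a deterministic bound on the remainder. It follows that $\E\Psi(S)=O(\sqrt\Delta)$. Thus $\mathbb P(\Psi''(S)\ne1)\le\mathbb P(1/5<S<4/5)\to0$. Moreover $\E\bar c_j^2=Q/(2T)+O(\Delta)$, uniformly in $j$. Therefore
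\[
\E g(\hat c)=\delta^2\E\Psi(S)+\frac{Q\nu}{2T}+o(\sqrt\Delta).
\]
For large $n$ we have $\E\Psi(S)<\epsilon_0$. By Lemma \ref{key}, the two main terms are then at least
\[
(1-\eta)\frac{RI_\eta^2\Delta}{T\nu}+\frac{Q\nu}{2T}\ge\frac{\sqrt{2(1-\eta)QR\Delta}}T\,I_\eta.
\]
Letting $\eta\to0$ proves \eqref{row}. \qed

\subsection{Proof of the lower bound in Theorem \ref{minimax} b) and of Corollary \ref{cor}}

Let $f$ be a probability density with distribution function $F$. Then $\iint|s-t|f(s)f(t)\,ds\,dt=2D(f)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{gini}
\|f\|\sqrt{D(f)}\ge\int f\sqrt{F(1-F)}=\int_0^1\sqrt{z(1-z)}\,dz=\frac\pi8.
\end{equation}
This proves the inequality in Corollary \ref{cor} a). The proportionality there follows because $A^2$ and $A^3$ depend on $(K,\theta)$ only through the factors $\|K\|^2/\theta$ and $\theta D(K)$.

For the lower bound, take $d=1$ again and $\mu=0$. A fair coin tossed at time zero selects one of two branches:
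\[
c_t=x\qquad\text{or}\qquad c_t=\epsilon\big(2+\cos(\Theta+\omega W'_t)\big).
\]
Here $\Theta$ is uniform on $[0,2\pi]$ and $W'$ is a Brownian motion. The coin, $\Theta$, $W'$ and the Brownian motion driving $X$ are independent. For small $\epsilon$, choose $x$ and $\omega$ with
\[
T\big(x^2+\tfrac92\epsilon^2\big)=Q,\qquad T\epsilon^2\omega^2/4=R,
\]
and assume $\epsilon\le x/12$. The model is stationary and belongs to $\mathcal P^c$.

Let $g(y)=\frac12(y-x)^2-\psi(y)$, where $\psi$ is smooth, $0\le\psi''\le2$, $\psi''=2$ on $(-\infty,3\epsilon]$, and $\psi=0$ on $[4\epsilon,\infty)$. Then $g\in\mathcal G$, and $0\le\psi\le16\epsilon^2$ on $[0,\infty)$. By stationarity, the bias of a scheme is $\sum_iv_i\beta_i$, where $\beta_i=\E g(\hat c_i)-\E g(c_0)$. Fix a nonnegative row, so that $f=F'$ is a probability density.

On the first branch, $\hat c\ge0$ gives $\psi(\hat c)\le64\epsilon^2x^{-2}(\hat c-x)^2$. Also $\E(\hat c-x)^2=2x^2\nu$. So the conditional bias is at least $(x^2-128\epsilon^2)\nu$.

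On the second branch, $\bar c=\int c\,dF$ lies in $[\epsilon,3\epsilon]$, where $g''=-1$. Given $c$, the variable $\hat c$ has mean $\bar c$ and variance at most $18\epsilon^2\nu$. The covariance of $c_s$ and $c_t$ is $\frac12\epsilon^2e^{-\omega^2|s-t|/2}$. So the conditional bias is at least
\[
\tfrac12\big(\operatorname{Var}c_0-\operatorname{Var}\bar c\big)-9\epsilon^2\nu=\frac{\epsilon^2}4\iint\big(1-e^{-\omega^2|s-t|/2}\big)f(s)f(t)\,ds\,dt-9\epsilon^2\nu.
\]

Given $\eta\in(0,1)$, choose $\ell>0$ such that $1-e^{-\omega^2r/2}\ge(1-\eta)\frac{\omega^2}2(r\wedge\ell)$ for all $r\ge0$. With $Q_\epsilon=T(x^2-137\epsilon^2)>0$, averaging the two branches gives
\[
\beta\ge\frac{Q_\epsilon\Delta}{2T}\|f\|^2+\frac{(1-\eta)R}{4T}\iint(|s-t|\wedge\ell)f(s)f(t)\,ds\,dt.
\]
Consider any sequence of rows with $\beta=O(\sqrt\Delta)$. The double integral tends to zero, so there are intervals $I$ of length $\ell$ with mass $m=\int_If\to1$. Applying \eqref{gini} to $f_I=f\1_I/m$ yields
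\[
\beta\ge\frac{m^2}{2T}\Big(Q_\epsilon\Delta\|f_I\|^2+(1-\eta)R\,D(f_I)\Big)\ge\frac{m^2}T\,\frac\pi8\sqrt{(1-\eta)Q_\epsilon R\Delta}.
\]
Hence every nonnegative scheme has $\Bias(\mathbf w,\mathcal P^c)\ge\frac\pi8\sqrt{(1-\eta)Q_\epsilon R}$. Let $\eta\to0$ and $\epsilon\to0$. Since $\mathcal P^c\subset\mathcal P$, this proves the lower bound for both classes.

In the same model, Theorem \ref{expansion} shows that a centered kernel has the limiting bias
\[
\frac{\|K\|^2}{2\theta}\,T\big(x^2-\tfrac92\epsilon^2\big)+\frac\theta2D(K)R.
\]
Letting $\epsilon\to0$ and comparing with \eqref{ub} proves Corollary \ref{cor} b). \qed

\subsection{Proof of Theorem \ref{cubic}}

\paragraph{Part a).} The kernel $K_0$ is symmetric and $D(K_0)=0$, so $B^1=B^3=0$. If $c$ is continuous, then $B^4=0$. If $g$ has degree at most three, then $\phi_s$ is a linear combination of $z(1-z)$ and $z(1-z)(1-2z)$. After substituting $z=F(u)$, the first integrates to $D(K_0)=0$ and the second is odd in $u$. So again $B^4=0$. Finally, $\bar\nu_n=o(\sqrt\Delta)$ when $k\gg n^{1/2}$. Theorem \ref{expansion} gives the claims.

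\paragraph{Part b).} The fourth differential of $g$ does not vanish identically on the interior of $\mathcal M_d^+$. So there are a positive definite $x$ and a direction $y\in\Sy$ such that $\varphi(t)=g(x+ty)$ has $\varphi^{(4)}(0)\ne0$. Moving $x$ slightly along $y$, we may also assume $\varphi''(0)\ne0$. For $t\ge0$ put $G(t)=\frac12(\varphi(\sqrt t)+\varphi(-\sqrt t))$. Differentiation and an integration by parts give
\[
G'(t)=\frac14\int_{-1}^1\varphi''(r\sqrt t)dr,\qquad G''(t)=\frac1{16}\int_{-1}^1(1-r^2)\varphi^{(4)}(r\sqrt t)dr.
\]
Thus $G$ is $C^2$ on $[0,\infty)$, and $G'(0)$ and $G''(0)$ are nonzero.

For small $a>0$, consider the two-state model $c_t=x+a(2\xi_t-1)y$. Let $L=\sup_{n,i}\sum_j|w_{ij}|$, $S_i=\int\xi\,dF_i$ and $\Xi_i=(2S_i-1)^2\in[0,L^2]$. Given $\xi$, the $Y_j$ are independent with means $\bar c_j$. So $\hat c_i$ has conditional mean $x+a(2S_i-1)y$, and its $m$th conditional central moment is at most $C_m\nu_i^{m/2}$, where $\nu_i\le L^2$. By Taylor's formula and polynomial growth, replacing $\hat c_i$ by its conditional mean changes $\E g(\hat c_i)$ by at most $C\nu_i$. The correction has expectation at most $C\bar\nu_n$ in absolute value. Since $S_i$ and $1-S_i$ have the same law, the bias of the corrected estimator differs by at most $C_1\bar\nu_n$ from
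\[
\beta(a)=\sum_iv_i\,\E\big[G(a^2\Xi_i)-G(a^2)\big].
\]
The constant $C_1$ does not depend on $\lambda$.

Uniformly in $z\in[0,L^2]$, as $a\to0$,
\[
\frac{G(a^2z)-G(a^2)}{a^2G'(a^2)}=z-1+\frac{a^2}2\Big(\frac{G''(0)}{G'(0)}+o(1)\Big)(z-1)^2.
\]
Subtracting the versions for $2a$ and $a$ cancels the linear term and leaves a term of one sign. So we can fix $a$, depending only on $g$ and $L$, such that
\[
\Big|\frac{\beta(2a)}{4a^2G'(4a^2)}-\frac{\beta(a)}{a^2G'(a^2)}\Big|\ge a^2\Big|\frac{G''(0)}{G'(0)}\Big|\sum_iv_i\,\E(\Xi_i-1)^2.
\]
By \eqref{psi}, $(\Xi_i-1)^2=16S_i^2(1-S_i)^2\ge8\Psi(S_i)$. The rows with $\nu_i\le2\bar\nu_n/T$ have total weight at least $T/2$. Lemma \ref{key} with $\eta=1/4$ therefore gives
\[
\max\{|\beta(a)|,|\beta(2a)|\}\ge C_2^{-1}\min\{\epsilon_0(\lambda),\ \lambda\Delta/\bar\nu_n\},
\]
where $C_2$ does not depend on $\lambda$.

Suppose that $\bar\nu_n\le C_3\sqrt\Delta$ along a subsequence. For large $n$ in it, the bias in one of the two models is at least $\{\lambda/(C_2C_3)-C_1C_3\}\sqrt\Delta$ in absolute value. Choose $\lambda>C_1C_2C_3^2$. One of the two models occurs for infinitely many $n$, and in that model the estimator is not unbiased to first order. This proves b).

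\paragraph{Part c).} Suppose that $h(x)\ne0$ for some $x\in\mathcal M_d^+$, and take $c\equiv x$ and $\mu=0$. By Taylor's formula and regularity, the bias of $\widehat V_n(g)$ is
\[
\sum_iv_i\big(\tfrac12h(x)\nu_i+O(\nu_i^{3/2})\big)=\big(\tfrac12h(x)+o(1)\big)\bar\nu_n.
\]
So unbiasedness to first order implies $\bar\nu_n=o(\sqrt\Delta)$. By b) with $h_{n,i}=0$, $g$ agrees on $\mathcal M_d^+$ with a polynomial of degree at most three.

Conversely, polynomials are covered by a). If $h=0$ on $\mathcal M_d^+$, then \eqref{exp} shows that any kernel with $n^{1/3}\ll k\ll n^{1/2}$ works. \qed

\section{Other Technical Proofs}\label{tech}

\begin{lemma}\label{weights}
Consider a kernel scheme under Assumption \ref{A2}, with $1\le k\le n$, and write $u=(s-t_i)/b$.
\begin{itemize}
\item[(a)] $|w_i(s)|\le Ck^{-1}\br u^{-p}$ and $|F_i(s)-\1_{\{u>0\}}|\le C\br u^{1-p}$. In particular, $\sum_i|w_i(s)|\le C$ and $\nu_i\le C/k$.
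\item[(b)] $\int_0^T|\sum_iw_i-1|\le Cb$, and
\[
\int_0^T\Big|\sum_iw_i^2-\frac{\bar\nu_n}T\Big|+\Delta\sum_i\Big|\nu_i-\frac{\bar\nu_n}T\Big|\le C\Delta.
\]
Moreover, $k\bar\nu_n/T\to\|K\|^2$ if $1\ll k\ll n$.
\item[(c)] There are deterministic functions $\varpi_n$ with $\int_0^T\varpi_n\le C(b^{3/2}+\Delta)$ such that
\[
\Big|\Delta\sum_i\phi(F_i(s))-b\int_\R\phi(F(r))dr\Big|\le\operatorname{Lip}(\phi)\,\varpi_n(s)
\]
whenever $\phi(0)=\phi(1)=0$. The Lipschitz constant is taken on a fixed bounded interval containing the ranges of $F$ and of all $F_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $|\kappa_m|\le Ck^{-1}\br{m/k}^{-p}$. The weight $w_{ij}$ is the sum of $\kappa_{l-i}$ over the reflected images $l$ of $j$. These images form two arithmetic progressions of step $2n$, and none is closer to $i$ than $j$ is. This gives the first bound. The second follows by integrating from $0$ if $u\le0$, and from $T$ if $u>0$.

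(b) Let $d_i=\min(t_i,T-t_i)/b$ and $\omega_i=\sum_{l\notin[1,n]}|\kappa_{l-i}|$. Then $\omega_i\le C\br{d_i}^{1-p}$ and $\sum_j|w_{ij}-\kappa_{j-i}|\le\omega_i$. Also
\[
\sum_{i=1}^n\omega_i+\sum_{j=1}^n\sum_{i\notin[1,n]}|\kappa_{j-i}|\le Ck.
\]
As $\sum_m\kappa_m=1$, the first bound follows. All the weights are $O(1/k)$, so the same estimates give the second bound with $\sum_m\kappa_m^2$ in place of $\bar\nu_n/T$. In particular, these two numbers differ by $O(\Delta)$. Finally, $k\sum_m\kappa_m^2\to\|K\|^2$, because the cell averages of $K$ converge to $K$ in $L^2$.

(c) We have $\sum_{l\le j}\kappa_{l-i}=F((j-i+\frac12)/k)$. Hence $|F_i(s)-F(u)|\le2\omega_i+Ck^{-1}\br u^{-p}$. By (a), this difference is also at most $C\br u^{1-p}$. Therefore
\[
|F_i(s)-F(u)|\le C\max(\br u,\br{d_i})^{-3/2}+Ck^{-1}\br u^{-p}.
\]
Its integral in $s$ is at most $Cb\br{d_i}^{-1/2}+C\Delta$. Multiplying by $\Delta$ and summing over $i$ gives $C(b^{3/2}+\Delta)$. So we may replace $F_i(s)$ by $F(u)$.

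Next, $|\phi(F(u))|\le C\operatorname{Lip}(\phi)\br u^{-3/2}$. Extending the sum to all $i\in\mathbb Z$ thus costs at most $C\operatorname{Lip}(\phi)\,b\,\br{\min(s,T-s)/b}^{-1/2}$, whose integral is $C\operatorname{Lip}(\phi)b^{3/2}$. The resulting Riemann sum differs from $b\int\phi(F)$ by at most $\Delta$ times the total variation of $\phi\circ F$, which is at most $\operatorname{Lip}(\phi)\int|K|$.
\end{proof}

\begin{lemma}\label{average}
Under Assumption \ref{A1}, let $U$ and $N$ be as in \eqref{UN}.
\begin{itemize}
\item[(a)] If $\psi$ is bounded and progressive, and the $a_n$ are deterministic and uniformly bounded, then $\sqrt\Delta\;\E\big|\int_0^Ta_n(s)\psi_s\cdot U_sds\big|\to0$.
\item[(b)] Let $x\mapsto\Gamma(x)$ be a locally Lipschitz family of symmetric bilinear forms on $\Sy$. Put $h_\Gamma(x)=\E\,\Gamma(x)[\zeta\zeta^*-x,\zeta\zeta^*-x]$, with $\zeta\sim N(0,x)$. Then, for $t\le T$,
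\[
\E\Big|\Delta\int_0^t\Gamma(c_s)[dN_s,dN_s]-\int_0^th_\Gamma(c_s)ds\Big|\le C\sqrt\Delta.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The part of $U$ involving $\bar\mu$ contributes $O(\sqrt\Delta)$. In the other part, replace $\psi_s$ by $\psi_{s-\Delta}$, with $\psi=0$ at negative times. By the Cauchy--Schwarz inequality, the error is at most $C\|\psi-\psi_{\cdot-\Delta}\|_{L^2(\mathbb P\otimes ds)}$, which tends to zero. For $s\in(t_{j-1},t_j]$, the variable $\psi_{s-\Delta}$ is $\mathcal F_{t_{j-1}}$-measurable. The contributions of the $n$ intervals are then martingale differences of $L^2$ norm $O(\Delta)$, and their sum is $O(\sqrt\Delta)$ in $L^2$.

(b) We have $\Gamma(c_s)[dN_s,dN_s]=U_s^*\mathcal A(c_s)U_s\,ds$, where the symmetric matrix $\mathcal A(x)$ is defined by
\[
z^*\mathcal A(x)z=\E\,\Gamma(x)[z\zeta^*+\zeta z^*,z\zeta^*+\zeta z^*].
\]
The map $\mathcal A$ is locally Lipschitz, and the Gaussian fourth-moment formula gives $\tr(\mathcal A(x)x)=2h_\Gamma(x)$.

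Recall that $\|c_s-c_{t_{j-1}}\|_2\le C\sqrt\Delta$ on $(t_{j-1},t_j]$. At a total cost of $C\sqrt\Delta$ in $L^1$, we may freeze $c$ at $t_{j-1}$, drop $\bar\mu$ from $U$, and discard the last incomplete interval. The $j$th interval then contributes
\[
\frac1\Delta\int_{t_{j-1}}^{t_j}(M_s-M_{t_{j-1}})^*\mathcal A(c_{t_{j-1}})(M_s-M_{t_{j-1}})ds.
\]
This variable has $L^2$ norm $O(\Delta)$. Its conditional mean given $\mathcal F_{t_{j-1}}$ is $\Delta h_\Gamma(c_{t_{j-1}})+O(\Delta^{3/2})$. The sum of the centered contributions is $O(\sqrt\Delta)$ in $L^2$, and the Riemann sum of $h_\Gamma(c)$ is within $C\sqrt\Delta$ of its integral in $L^1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} P.~J. Bickel and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053.
\bibitem{CDG} E. Cl\'ement, S. Delattre and A. Gloter (2013). An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility. \emph{Stochastic Process. Appl.} 123, 2500--2521.
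\bibitem{DL} R.~A. DeVore and G.~G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\bibitem{FL} J.~E. Figueroa-L\'opez and C. Li (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. \emph{Stochastic Process. Appl.} 130, 4693--4720.
\bibitem{FPW} J.~E. Figueroa-L\'opez, J. Pang and B. Wu (2024). Estimation of integrated volatility functionals with kernel spot volatility estimators. arXiv:2407.09759, version of August 2025.
\bibitem{FW} J.~E. Figueroa-L\'opez and B. Wu (2024). Kernel estimation of spot volatility with microstructure noise using pre-averaging. \emph{Econometric Theory} 40, 558--607.
\bibitem{JR13} J. Jacod and M. Rosenbaum (2013). Quarticity and other functionals of volatility: efficient estimation. \emph{Ann. Statist.} 41, 1462--1484.
\bibitem{JR15} J. Jacod and M. Rosenbaum (2015). Estimation of volatility functionals: the case of a $\sqrt n$ window. In \emph{Large Deviations and Asymptotic Methods in Finance}, Springer. arXiv:1212.1997.
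\bibitem{JS} J. Jacod and A.~N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{Kr} D. Kristensen (2010). Nonparametric filtering of the realized spot volatility: a kernel-based approach. \emph{Econometric Theory} 26, 60--93.
\bibitem{LLX} J. Li, Y. Liu and D. Xiu (2019). Efficient estimation of integrated volatility functionals via multiscale jackknife. \emph{Ann. Statist.} 47, 156--176.
\bibitem{MM} L. Modica and S. Mortola (1977). Un esempio di $\Gamma$-convergenza. \emph{Boll. Un. Mat. Ital. B} 14, 285--299.
\bibitem{NHR} W.~K. Newey, F. Hsieh and J.~M. Robins (2004). Twicing kernels and a small bias property of semiparametric estimators. \emph{Econometrica} 72, 947--962.
\bibitem{RSW} E. Renault, C. Sarisoy and B.~J.~M. Werker (2017). Efficient estimation of integrated volatility and related processes. \emph{Econometric Theory} 33, 439--478.
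\end{thebibliography}

\end{document}
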